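# A Short Convergence Proof for a Trust Region Method for Pareto Front Approximation

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of the convergence theorem of Ju and Kim for D-MOTR, a trust region algorithm that approximates the Pareto front of a black-box multiobjective problem. The theorem says that the Pareto criticality measure has lower limit zero along every linked sequence. We show that, along a linked sequence violating this, the trust region radii would have to tend to zero and also be eventually non-decreasing. The proof uses neither the hypervolume nor a case distinction on the number of successful iterations. It needs only three of the six original assumptions, and no upper bound on the objectives. Three details of the original formulation require interpretation. We read them as the original analysis does, and examples show that the statement is false otherwise.

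## 1. Introduction

Many algorithms for multiobjective optimization approximate the Pareto front by a list of non-dominated points. They repeatedly select a member of the list and explore around it. The objective values of the selected points need not be monotone, so the telescoping argument of single objective optimization is not available.

Trust region methods that compute one Pareto critical point are analysed in (Villacorta, Oliveira and Soubeyran, 2014) and (Thomann and Eichfelder, 2019). The algorithm D-MOTR of (Ju and Kim, 2022) extends this approach to a list, which interpolation points may also enter. Another trust region method for the whole front, based on Taylor models, is given in (Mohammadi and Custódio, 2024).

The convergence result for D-MOTR is Theorem 4.11 of (Ju and Kim, 2022). It is stated for the linked sequences of (Liuzzi, Lucidi and Rinaldi, 2016). Its proof, the only one we know, treats finitely and infinitely many successful iterations separately. In the second case it estimates the growth of the hypervolume of the list. It then passes from the radii to the criticality measure of the models, and from that measure to the true one. Hypervolume estimates also underlie the complexity bounds for other list-based methods in (Custódio, Diouane, Garmanjani and Riccietti, 2021), (Lapucci, Mansueto and Pucci, 2024) and (Liuzzi and Lucidi, 2025).

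The closest argument without hypervolume that we know is Proposition 6 of (Lapucci and Mansueto, 2023), which builds on (Liuzzi, Lucidi and Rinaldi, 2016) and (Cocchi, Liuzzi, Lucidi and Sciandrone, 2020). It observes that a fixed decrease in all objectives near an accumulation point would make later members of the list dominated. We borrow this idea. However, that result concerns a gradient method whose line search restarts from a fixed step, and it relies on a compact level set and on continuity of the search direction. In D-MOTR the radii are inherited, and a reference point can become dominated while it is still in use.

Our contributions are the following. (1) We prove the theorem from two short lemmas. The first says that the algorithm improves on a non-critical reference point by an amount controlled by its *starting* radius, however many unsuccessful iterations intervene. This removes the case distinction. The second takes a single convergent subsequence of objective values, which replaces the hypervolume. (2) We dispense with Assumptions 1, 4 and 5 of (Ju and Kim, 2022) and with the upper bound on the objectives. (3) We show by examples that the conventions under which we read the theorem (Remark 3.1 and Definition 4.4) are necessary.

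Section 2 fixes the notation and Section 3 states the algorithm. Section 4 contains the whole proof. The examples are in Section 5, and Section 6 concludes.

## 2. Multiobjective optimization

### 2.1. *Problem statement*

The problem is

$$\min_{x\in\mathbf R^n}F(x),\qquad F(x)=(f_1(x),\dots,f_p(x))^T, \tag{2.1}$$

where every $f_j$ is continuously differentiable and bounded from below.

**Definition 2.1.** A point $x$ *weakly dominates* $y$ if $f_j(x)\le f_j(y)$ for all $j$. It *dominates* $y$ if, in addition, $F(x)\ne F(y)$.

**Definition 2.2.** The *criticality measure* of (2.1) is

$$\omega(x)=-\min_{\|d\|\le1}\ \max_{j=1,\dots,p}\nabla f_j(x)^Td\ \ge 0 .$$

A point $x$ is *Pareto critical* if $\omega(x)=0$.

### 2.2. *Density function*

Let $\Pr$ be the projection of the objective space onto a fixed hyperplane, $d$ a distance on that hyperplane, and $\phi$ a decreasing function. Following (Farhang-Mehr and Azarm, 2002), the density of a finite list $X$ at $x\in X$ is

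$$\sum_{y\in X}\phi\big(d(\Pr F(x),\Pr F(y))\big).$$

D-MOTR selects a point of least density. The proof in Section 4 is valid for any rule that selects a member of the list.

## 3. Trust region method for multiobjective optimization

Iteration $k$ has a reference point $x^k$ and a trust region $B^k=\{x:\|x-x^k\|\le\tilde\delta_k\}$. It uses quadratic models $m^k=(m_1^k,\dots,m_p^k)^T$ with $m^k(x^k)=F(x^k)$. We write $\omega_m^k$ for the criticality measure of $m^k$.

### 3.1. *Trial point*

Put $r_j^k=f_j(x^k)-\min_{x\in B^k}m_j^k(x)$. The pair $(t^{k+},x^{k+})$ solves the scalarized problem of (Pascoletti and Serafini, 1984),

$$\min\{\,t\ :\ F(x^k)-m^k(x)+t\,r^k\ge0,\ t\in\mathbf R,\ x\in B^k\,\}. \tag{3.1}$$

If $r^k=0$, we take $(t^{k+},x^{k+})=(0,x^k)$. The predicted reductions are

$$P_j^k=m_j^k(x^k)-m_j^k(x^{k+}),\qquad j=1,\dots,p.$$

### 3.2. *Algorithm*

We denote by $\Delta_k$ the radius with which iteration $k$ starts. Outside Step 2, $\tilde\delta_k$ is the radius with which it leaves Step 2.

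**ALGORITHM (D-MOTR)** (Ju and Kim, 2022)

**Input:** a point $x^0$ with radius $\delta_0(x^0)>0$, and parameters $\delta_{tol}>0$, $0<\eta_1\le\eta_2<1$, $0<\gamma_0<1$, $0<\gamma_1\le\gamma_2<1$. Put $X^0=\{x^0\}$ and $k=1$.

**Step 1 (Reference point).** Select $x^k\in X^{k-1}$ of least density and put $\Delta_k=\delta_{k-1}(x^k)$. If $x^k=x^{k-1}$, multiply this radius by $\gamma_0$.

**Step 2 (Quadratic models).** Starting with $\tilde\delta_k=\Delta_k$, build $m^k$ by interpolation on a well poised subset of $B^k$. While $\tilde\delta_k>\max\{\delta_{tol},\omega_m^k(x^k)\}$, multiply $\tilde\delta_k$ by $\gamma_0$ and rebuild the models. Let $Y^k$ be the set of all points sampled.

**Step 3 (Ideal point).** Minimize each $m_j^k$ over $B^k$ to obtain $r^k$.

**Step 4 (Trial point).** Obtain $(t^{k+},x^{k+})$ from (3.1).

**Step 5 (Reduction ratio).** If $t^{k+}=0$ or some $P_j^k=0$, put $\rho^k=0$. Otherwise put

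$$\rho_j^k=\frac{f_j(x^k)-f_j(x^{k+})}{P_j^k},\qquad \rho^k=\min_{j}\rho_j^k .$$

**Step 6 (Radii).** The points of $X^{k-1}$ keep their radii. Every other point $x$ of $Y^k\cup\{x^{k+}\}$ receives a radius

$$\delta_k(x)\in\begin{cases}[\gamma_1\tilde\delta_k,\ \gamma_2\tilde\delta_k],&\rho^k<\eta_1,\\ [\gamma_2\tilde\delta_k,\ \tilde\delta_k],&\eta_1\le\rho^k<\eta_2,\\ [\tilde\delta_k,\ \infty),&\rho^k\ge\eta_2.\end{cases}$$

**Step 7 (List).** Let $X^k$ consist of the non-dominated points of $X^{k-1}\cup Y^k\cup\{x^{k+}\}$.

**Step 8 (Next iteration).** If $\rho^k\ge\eta_1$ and $X^k\setminus X^{k-1}\neq\varnothing$, begin iteration $k+1$ at Step 1. Otherwise begin it at Step 2, with $x^{k+1}=x^k$ and $\Delta_{k+1}\in[\gamma_1\tilde\delta_k,\gamma_2\tilde\delta_k]$.

**Remark 3.1.** The listing in (Ju and Kim, 2022) differs in two places from the algorithm analysed there.

(i) Step 8 of the listing computes a reduced radius but passes on the old one. Their Lemma 4.9 uses the reduced radius.

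(ii) Step 5 of the listing has $\max_j\rho_j^k$. Their definition of successful iterations and their Lemma 4.10 use $\min_j\rho_j^k$.

We have followed the analysis in both places. Examples 5.1 and 5.2 show that the theorem fails with either of the other readings.

Iteration $k$ is *successful* if $\rho^k\ge\eta_1$, and *listed* if $x^k\in X^{k-1}$. Every iteration that begins at Step 1 is listed. Since dominance is transitive, Step 7 gives the following property by induction.

**(N)** Every point evaluated up to iteration $k$ is weakly dominated by a member of $X^k$, and dominates no member of $X^k$.

## 4. Convergence analysis

Throughout this section we assume that there are constants $\kappa\ge1$ and $\kappa_m\in(0,1)$ for which the following hold for all $k$ and $j$. These are Assumptions 2, 3 and 6 of (Ju and Kim, 2022), with $\kappa$ the largest of the constants in the first two.

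**Assumption A.** $\beta^k:=1+\max_j\|\nabla^2m_j^k\|\le\kappa$.

**Assumption B.** $|f_j(x)-m_j^k(x)|\le\kappa\tilde\delta_k^2$ for all $x\in B^k$.

**Assumption C.** $P_j^k\ge\kappa_m\,\omega(x^k)\min\{\omega(x^k)/\beta^k,\ \tilde\delta_k\}$.

**Remark 4.1.** In a successful iteration all $P_j^k$ are positive, by Assumption C and Step 5. Hence $x^{k+}$ dominates $x^k$, and $x^k\notin X^k$. The algorithm returns to Step 1 only after a successful iteration, so the factor $\gamma_0$ in Step 1 is never applied for $k\ge2$.

For a given $\varepsilon>0$, put

$$\bar\delta=\min\Big\{\delta_{tol},\ \frac{(1-\eta_2)\kappa_m\varepsilon}{\kappa}\Big\},\qquad\gamma=\min\{\gamma_0,\gamma_1\}. \tag{4.1}$$

Part (i) of the next lemma is the standard trust region estimate; see (Conn, Gould and Toint, 2000) and Lemma 4.6 of (Ju and Kim, 2022).

**Lemma 4.2.** Let $\omega(x^k)\ge\varepsilon$.

(i) If $\tilde\delta_k\le\bar\delta$, then $\rho^k\ge\eta_2$.

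(ii) In iteration $k$ or later, the algorithm evaluates a point $z^k$ such that

$$f_j(z^k)\le f_j(x^k)-\eta_1\kappa_m\varepsilon\min\{\Delta_k,\gamma\bar\delta\}\qquad\text{for all } j.$$

**Proof.** Since $\bar\delta\le\varepsilon/\kappa$, Assumptions A and C give

$$P_j^k\ge\kappa_m\varepsilon\min\{\bar\delta,\tilde\delta_k\}>0\qquad\text{for all } j. \tag{4.2}$$

Thus $(t,x^{k+})$ is feasible for (3.1) for some $t<0$. So $t^{k+}<0$ and $\rho^k=\min_j\rho_j^k$.

(i) By $m^k(x^k)=F(x^k)$, Assumption B and (4.2),

$$1-\rho_j^k=\frac{f_j(x^{k+})-m_j^k(x^{k+})}{P_j^k}\le\frac{\kappa\tilde\delta_k^2}{\kappa_m\varepsilon\tilde\delta_k}\le1-\eta_2 .$$

(ii) Follow the algorithm from the start of iteration $k$. Until a success occurs, the reference point stays at $x^k$. The radius changes only by reductions, in Step 2 and after each unsuccessful iteration, with factors between $\gamma$ and $\max\{\gamma_0,\gamma_2\}<1$. By $\bar\delta\le\delta_{tol}$ and (i), only radii larger than $\bar\delta$ are reduced. Hence there is a first successful iteration $l\ge k$, and $\tilde\delta_l\ge\min\{\Delta_k,\gamma\bar\delta\}$. Put $z^k=x^{l+}$. Then $f_j(x^k)-f_j(z^k)\ge\eta_1P_j^l$, and (4.2) for iteration $l$ gives the claim. $\square$

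**Lemma 4.3.** For every $a>0$, only finitely many listed iterations $k$ satisfy $\omega(x^k)\ge\varepsilon$ and $\Delta_k\ge a$.

**Proof.** Suppose that there are infinitely many, and put $c=\eta_1\kappa_m\varepsilon\min\{a,\gamma\bar\delta\}>0$. The objectives are bounded from below, so there is an infinite set $K$ of such iterations along which each $f_j(x^k)$ tends to a limit $v_j\in(-\infty,+\infty]$. By Lemma 4.2(ii), we can fix $k\in K$ so large that

$$f_j(z^k)\le f_j(x^k)-c<v_j\qquad\text{for all } j.$$

This one point $z^k$ dominates $x^l$ for all large $l\in K$. As $x^l\in X^{l-1}$, this contradicts (N). $\square$

**Definition 4.4.** Iteration $k$ *generates* iteration $l>k$ if either

(a) $l=k+1$ and iteration $l$ begins at Step 2, or

(b) iteration $l$ begins at Step 1 and selects a point that entered the list in iteration $k$, as a sample point or as the trial point.

An infinite sequence $\{x^{k_i}\}$ is *linked* if each iteration $k_i$ generates iteration $k_{i+1}$, and infinitely many $k_i$ are listed.

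Ju and Kim take this notion from (Liuzzi, Lucidi and Rinaldi, 2016), where *every* term belongs to the current list; see also Definition 1 of (Lapucci and Mansueto, 2023). They do not repeat that requirement, but their hypervolume estimate (4.9) depends on it. Our weaker requirement fails only if all but finitely many links are of type (a) and the algorithm stays forever at a point already deleted from the list. Example 5.3 shows that this case has to be excluded.

**Theorem 4.5.** Under Assumptions A, B and C, every linked sequence $\{x^{k_i}\}$ of D-MOTR satisfies

$$\liminf_{i\to\infty}\omega(x^{k_i})=0 .$$

**Proof.** Suppose not. After discarding finitely many terms, there is $\varepsilon>0$ with $\omega(x^{k_i})\ge\varepsilon$ for all $i$. By Lemma 4.3, after discarding finitely many more, $k_1$ is listed and $\Delta_{k_i}\le\bar\delta$ for every listed $k_i$.

Let $k=k_i$ be listed. Step 2 leaves $\tilde\delta_k=\Delta_k\le\bar\delta$, so $\rho^k\ge\eta_2$ by Lemma 4.2(i), and $x^{k+}$ dominates $x^k$. By (N), some $y\in X^k$ weakly dominates $x^{k+}$. Then $y$ dominates $x^k\in X^{k-1}$, so $y\notin X^{k-1}$. Step 8 therefore returns to Step 1, and the link to $k_{i+1}$ is of type (b). Hence $k_{i+1}$ is listed, and Step 6 and Remark 4.1 give

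$$\Delta_{k_{i+1}}\ge\tilde\delta_{k_i}=\Delta_{k_i}.$$

By induction, every $k_i$ is listed and $\Delta_{k_i}\ge\Delta_{k_1}>0$. This contradicts Lemma 4.3. $\square$

**Remark 4.6.** Ju and Kim also consider $\delta_{tol}=0$, in their Theorem 4.2. There they apply their Assumption 4, $|\omega_m^k(x^k)-\omega(x^k)|\le\kappa_\omega\tilde\delta_k$, to every model built in Step 2. Our proof covers this setting if $\delta_{tol}$ in (4.1) is replaced by $\varepsilon/(1+\kappa_\omega)$. Indeed, $\omega(x^k)\ge\varepsilon$ and $\tilde\delta_k\le\bar\delta$ then imply

$$\omega_m^k(x^k)\ge\varepsilon-\kappa_\omega\tilde\delta_k\ge\tilde\delta_k .$$

So Step 2 does not reduce such a radius, which is all that we used $\delta_{tol}$ for. In this setting Step 2 also ensures $\omega(x^k)\le(1+\kappa_\omega)\omega_m^k(x^k)$. Hence Assumption C, with constant $\kappa_m/(1+\kappa_\omega)^2$, follows from its variant with $\omega_m^k$ in place of $\omega$.

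## 5. Examples

The examples justify Remark 3.1 and Definition 4.4. They are not needed for the proof.

In all three, $n=1$, $p=2$, $\delta_{tol}=2$ and $\gamma_1=\gamma_2=1/4$. The objectives are any smooth compactly supported functions with the stated values. The models interpolate at $x^k$ and $x^k\pm\tilde\delta_k$. This set is optimally poised, as its Lagrange polynomials are bounded by $1$ on $B^k$. The two models will always coincide, so $x^{k+}$ minimizes the common model on $B^k$.

All six assumptions of (Ju and Kim, 2022) hold in each example. Their Assumption 1 asks for bounded Hessians of the objectives, which is clear. Their Assumption 5 asks for a positive lower bound on $\min_jr_j^k/\max_jr_j^k$, and this ratio equals $1$. In every iteration, either the models are exact, or their coefficients are uniformly bounded, $\tilde\delta_k\ge1$ and $B^k\subset[-3,3]$. This gives Assumptions A and B and their Assumption 4. The values of $P_j^k$ below give Assumption C with $\kappa_m=1/2$.

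**Example 5.1 (Step 8 must reduce the radius).** Let $f_1=f_2=g$, where $g(x)=x$ near $0$, $g(-1)=g(-1/4)=1$ and $g(1)=3$. Start with $x^1=0$ and $\Delta_1=1$. The model is $2x^2+x$, so $x^{1+}=-1/4$, $P_j^1=1/8$, $\rho^1<0$ and $X^1=\{0\}$. If Step 8 passed on the old radius, this listed iteration could be repeated forever, although $\omega(0)=1$.

**Example 5.2 (Step 5 must use the smallest ratio).** Suppose that Step 5 uses $\max_j\rho_j^k$. Let

$$F(x)=\begin{cases}(-2,\ 2),&|x|\le1/2,\\ (1-|x|,\ 1-|x|),&3/4\le|x|\le1,\\ (8,\ 8),&2\le|x|\le3.\end{cases}$$

Take $s_1<s_2<\dots<1$ with $s_1$ close to $1$. We show by induction that the algorithm can run with

$$x^k=(-1)^ks_k,\qquad\Delta_k=\tilde\delta_k=s_k+s_{k+1}.$$

The sample points of iteration $k$ are $x^{k+1}$, $x^k$ and $(-1)^k(2s_k+s_{k+1})$. As $s_1\to1$, the coefficients of the common model tend to those of $x^2-1$, uniformly in $k$. So we may assume $|x^{k+}|\le1/2$ and $1/2\le P_j^k\le2$. Then $\rho_1^k\ge1$, and Step 6 may give $x^{k+1}$ the larger radius $s_{k+1}+s_{k+2}$.

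The list $X^k$ consists of the new point $x^{k+1}$ and $N\ge1$ trial points, all with image $(-2,2)$. If $b$ is the distance between the two projected images, the density is $\phi(0)+N\phi(b)$ at $x^{k+1}$ and $N\phi(0)+\phi(b)$ at each trial point. Hence Step 1 may select $x^{k+1}$. We obtain a linked sequence in which every iteration is listed and $\omega(x^k)=1$ for all $k$.

**Example 5.3 (A deleted reference point need not be critical).** Run D-MOTR as in Section 3.2 with $f_1=f_2=g$, where $g(x)=x$ on $[-1/4,1/4]$, $g(-1)=-1$, $g(-3/4)=1$ and $g(1)=5$. Start with $x^1=0$ and $\Delta_1=1$. The first model is $2x^2+3x$, so $x^{1+}=-3/4$, $P_j^1=9/8$, $\rho^1<0$ and $X^1=\{-1\}$.

For $k\ge2$ the models are exact, $P_j^k=\tilde\delta_k=4^{1-k}$ and $\rho^k=1$. However, every point evaluated in these iterations is dominated by the point $-1$. The list never changes, so Step 8 keeps $x^k=0$ forever, although $\omega(0)=1$.

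## 6. Concluding remarks

We proved the convergence theorem for D-MOTR from two facts about listed iterations at which $\omega$ is bounded away from zero. Their starting radii tend to zero, since otherwise one trial point would dominate later members of the list. Yet a small radius is handed on along a link without being reduced. The argument does not depend on the density function.

The behaviour in Example 5.3 disappears if the test $X^k\setminus X^{k-1}\ne\varnothing$ is removed from Step 8. The proofs in Section 4 apply to this variant as well. In it, the success found in the proof of Lemma 4.2(ii) always leads back to Step 1, so a reference point that is kept forever is Pareto critical. For this variant, Theorem 4.5 therefore holds with no requirement of list membership.

## References

Cocchi, G., Liuzzi, G., Lucidi, S. and Sciandrone, M. (2020). On the convergence of steepest descent methods for multiobjective optimization. *Comput. Optim. Appl.* 77, 1–27.

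Conn, A. R., Gould, N. I. M. and Toint, Ph. L. (2000). *Trust-Region Methods*. SIAM.

Custódio, A. L., Diouane, Y., Garmanjani, R. and Riccietti, E. (2021). Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. *J. Optim. Theory Appl.* 188, 73–93. arXiv:1909.08099.

Farhang-Mehr, A. and Azarm, S. (2002). Diversity assessment of Pareto optimal solution sets: an entropy approach. *Proceedings of the 2002 Congress on Evolutionary Computation*.

Ju, K.-H. and Kim, J.-S. (2022). A trust region method for Pareto front approximation. arXiv:2202.04859.

Lapucci, M. and Mansueto, P. (2023). Improved front steepest descent for multi-objective optimization. arXiv:2301.03310.

Lapucci, M., Mansueto, P. and Pucci, D. (2024). Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450.

Liuzzi, G. and Lucidi, S. (2025). Worst-case complexity analysis of derivative-free methods for multi-objective optimization. arXiv:2505.17594.

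Liuzzi, G., Lucidi, S. and Rinaldi, F. (2016). A derivative-free approach to constrained multiobjective nonsmooth optimization. *SIAM J. Optim.* 26, 2744–2774.

Mohammadi, A. and Custódio, A. L. (2024). A trust-region approach for computing Pareto fronts in multiobjective optimization. *Comput. Optim. Appl.* 87, 149–179.

Pascoletti, A. and Serafini, P. (1984). Scalarizing vector optimization problems. *J. Optim. Theory Appl.* 42, 499–524.

Thomann, J. and Eichfelder, G. (2019). A trust-region algorithm for heterogeneous multiobjective optimization. *SIAM J. Optim.* 29, 1017–1047.

Villacorta, K. D. V., Oliveira, P. R. and Soubeyran, A. (2014). A trust-region method for unconstrained multiobjective problems with applications in satisficing processes. *J. Optim. Theory Appl.* 160, 865–889.
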